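# Induced smoothing in quantile regression: existence, uniqueness and convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induced smoothing defines a regression estimate and its covariance matrix jointly, by using the covariance as the bandwidth. We show that for quantile and rank estimating functions with a given score covariance, this circular definition is a convex program. This gives finite-sample conditions for a unique solution, and a damped iteration that finds it from every starting point. Existence has a sharp threshold: median regression with $N$ observations of equal leverage and $p$ coefficients has a solution exactly when $p/N<2/\pi$. For correlation-weighted longitudinal equations, which are not convex, we prove that the usual Newton–Raphson iteration converges. With $m$ subjects, its covariance estimate is consistent in operator norm whenever $p/m\to0$. This range, and the exponent in the rate $(p/m)^{1/4}$, cannot be improved.

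## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) for repeated measures faces two practical obstacles. Its estimating functions are step functions, and its asymptotic covariance involves unknown densities. Brown and Wang (2005) proposed one remedy for both, called induced smoothing. The estimating function is averaged over a Gaussian perturbation of the parameter, whose covariance $\Omega$ must equal the sandwich covariance of the resulting estimator. Fu and Wang (2012) and Leng and Zhang (2014) brought the method to longitudinal quantile regression. Lu and Fan (2013) combined it with the weighted equations of Jung (1996) and a general stationary working correlation.

The method is a nonlinear system in the coefficients and $\Omega$ together, and little is known about this system. Johnson and Strawderman (2009) proved that smoothing preserves the limit law of the Gehan rank estimator. Lu and Fan (2013) assume, in their condition A4, that $\Omega$ is positive definite and of order $1/m$. Pang, Lu and Wang (2012), Zhang, Jin, Shao and Ying (2013) and Jin, Shao and Ying (2015) obtained convergence results for related iterations. Those results are local and asymptotic, and the dimension is fixed. They do not say whether a given data set has a solution, whether it has several, or how many covariates the method can tolerate.

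In this paper we answer these questions. For diagonal weights and a given score covariance, the system is the first-order condition of one convex function. This leads to uniqueness, an exact existence threshold and a globally convergent algorithm, with no probabilistic assumptions.

For correlation weights we analyze the iteration of Lu and Fan throughout the range $p=o(m)$, and their condition A4 becomes a conclusion. Wald intervals have correct average coverage in this range, and every contrast has correct coverage when $p^2=o(m)$. For comparison, He, Pan, Tan and Zhou (2023) obtain normal limits under $p^{8/3}=o(m)$, for independent observations and a deterministic bandwidth.

Several ideas come from elsewhere. Our convex function is the Gaussian form of the resampling objective of Parzen, Wei and Ying (1994), restricted to affine functions of the perturbation. Convexity in a square root of the covariance is familiar in variational inference (Challis and Barber, 2013), as is the averaging of Hessians (Khan and Rue, 2023). Jin, Shao and Ying (2015) use Gaussian integration by parts for the smoothed derivative. Our replace-one argument is of the kind used by Chen, Syrgkanis and Austern (2022).

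Section 2 gives the finite-sample theory and Section 3 the asymptotic theory. Section 4 contains examples and Section 5 concludes. Regularity conditions and proofs are in the Appendix.

## 2. Induced smoothing as a convex program

Let $y_{ij}=x_{ij}^T\beta_\tau+\varepsilon_{ij}$ be the $j$th response of subject $i=1,\dots,m$, and let $X_i$ have rows $x_{ij}^T$. Put $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Throughout, $Z\sim N(0,I_p)$.

For a diagonal weight matrix $\Gamma_i$ and a working correlation $\hat R$, set $H_i=\hat R^{-1}\Gamma_iX_i$. For $b\in\mathbb R^p$ and $\Omega\succ0$, define
$$r_{ij}=(x_{ij}^T\Omega x_{ij})^{1/2},\quad t_{ij}=\frac{y_{ij}-x_{ij}^Tb}{r_{ij}},\quad \tilde\psi_{ij}=\tau-1+\Phi(t_{ij}),\quad \lambda_{ij}=\frac{\phi(t_{ij})}{r_{ij}}.$$
The smoothed estimating function, its negative derivative and its empirical covariance are
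$$\tilde U=\sum_iH_i^T\tilde\psi_i,\qquad A=\sum_iH_i^T\operatorname{diag}(\lambda_{ij})X_i,\qquad \tilde V=\sum_iH_i^T\tilde\psi_i\tilde\psi_i^TH_i .$$
A *solution* is a pair $(b,\Omega)$ with $\Omega\succ0$ and
$$\tilde U(b,\Omega)=0,\qquad A(b,\Omega)\,\Omega\,A(b,\Omega)^T=V.\tag{1}$$
Here $V$ is either a given matrix, such as a model-based or pilot estimate of the score covariance, or $\tilde V(b,\Omega)$. The usual iteration is
$$b^+=b+A^{-1}\tilde U,\qquad \Omega^+=A^{-1}VA^{-T}.\tag{2}$$

In this section $V\succ0$ is given, $\hat R=I$, and the weights are positive. Absorb the weights into the data and number the observations $k=1,\dots,N$. We assume that the stacked design $X$ has rank $p$ and no zero row. Consider the convex function of a vector $b$ and a $p\times p$ matrix $S$,
$$F(b,S)=\sum_{k=1}^NE\,\rho_\tau\{y_k-x_k^T(b+SZ)\}-\operatorname{tr}(V^{1/2}S).\tag{3}$$
Let $F_0$ be the same function with $y=0$.

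A set $J$ of observations is *exactly fitted* if some $b$ has $x_k^Tb=y_k$ for all $k\in J$. The responses are in *general position* if every such set has linearly independent rows. This holds almost surely when $y$ has a density given $X$. The leverages are $h_k=x_k^T(X^TX)^{-1}x_k$. We use two conditions.

**(E)** $F_0(b,S)>0$ for all $(b,S)\ne0$.

**(T)** Every nonempty exactly fitted set $J$ satisfies $\sum_{k\in J}(x_k^TV^{-1}x_k)^{1/2}<\sqrt{2\pi}\,\operatorname{rank}(X_J)$.

Condition (E) does not involve the responses and prevents $\Omega$ from escaping to infinity. Condition (T) limits ties and prevents $\Omega$ from becoming singular.

**Theorem 2.1.**

(a) *The pair $(b,\Omega)$ solves (1) if and only if $\Omega=SS^T$ for a minimizer $(b,S)$ of $F$ with $S$ nonsingular.*

(b) *Under (E) there is at most one solution. Under (E) and (T) there is exactly one, and $F$ has a unique minimizer.*

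(c) *If the responses are in general position and all $h_k<1$, then (E) is necessary for a solution to exist.*

The conditions can be checked from the leverages. Write $h^*=\max_kh_k$, $z_\tau=\Phi^{-1}(\tau)$ and
$$e(\tau)=\frac{\phi(z_\tau)^2}{\tau(1-\tau)}.$$

**Theorem 2.2.** *Let the responses be in general position, and let $v_-X^TX\preceq V/\{\tau(1-\tau)\}\preceq v_+X^TX$.*

(a) *If $v_+h^*<e(\tau)$ and $h^*<2\pi\tau(1-\tau)v_-$, then (E) and (T) hold.*

(b) *There is no solution if $X$ contains an intercept and $v_-(p/N)^2>e(\tau)h^*$. For $\tau=1/2$ and any design, there is none if $v_-p/N>2/\pi$.*

(c) *Let $V=\tau(1-\tau)X^TX$ and $0.02\le\tau\le0.98$, and let $X$ have equal leverages and an intercept. The intercept is not needed if $\tau=1/2$. Then (1) has a solution if and only if $p/N<e(\tau)$, and the solution is unique.*

Iteration (2) can be unstable at the solution (Section 4). Averaging the derivative matrices repairs this. Given $b$ and $\bar A\succ0$, evaluate $A$ and $\tilde U$ at $\Omega=\bar A^{-1}V\bar A^{-1}$ and put
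$$\bar A^+=(1-\alpha)\bar A+\alpha A,\qquad b^+=b+\alpha(\bar A^+)^{-1}\tilde U.\tag{4}$$
The choice $\alpha=1$ gives (2).

**Theorem 2.3.** *Assume (E) and (T). Let $L=\sum_k(x_k^TV^{-1}x_k)^{1/2}$ and $0<\alpha\le1/(8L)$. From every starting point, the pairs $(b,\Omega)$ generated by (4) converge to the solution of (1).*

Theorems 2.1 and 2.3 hold, with the same proofs, if each observation has its own level $\tau_k\in[0,1]$. They therefore cover composite quantile regression. When $k$ runs over pairs of observations, they cover Wilcoxon and Gehan rank regression.

## 3. Asymptotic properties

We return to correlation weights, with $n$ visits per subject and $V=\tilde V$. Let $\hat\psi_{ij}$ be the scores $\psi_\tau$ of the residuals from the working independence estimator $\hat\beta_{WI}$. Following Lu and Fan, take $\hat R$ to be the Toeplitz matrix whose lag-$l$ entry is
$$\frac{\sum_i\sum_{j\le n-l}\hat\psi_{ij}\hat\psi_{i,j+l}/(n-l)}{\sum_i\sum_{j\le n}\hat\psi_{ij}^2/n}.$$
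It is held fixed during the iteration. Its population version $R$ replaces each product by the expectation of the corresponding product of true scores. A prescribed matrix $\hat R=R$ is also allowed. The true correlation need not be stationary.

With $f_{ij}$ the conditional error density, put
$$G=E[X_i^T\Gamma_iR^{-1}\operatorname{diag}\{f_{ij}(0)\}X_i],\qquad V_0=\operatorname{cov}\{X_i^T\Gamma_iR^{-1}\psi_\tau(\varepsilon_i)\},$$
$$M_0=G^{-1}V_0G^{-T},\qquad \eta=(p/m)^{1/4}\{\log(m/p)\}^{1/2}.$$
Positive constants $c,c_0,C$ depend only on $\tau$ and the constant $K$ in conditions A1–A3 of the Appendix.

**Theorem 3.1.** *Assume A1–A3 and $p/m\le c_0$. With probability at least $1-m^{-2}$, iteration (2) started at $(\hat\beta_{WI},I_p/m)$ converges geometrically, with ratio at most $C\eta$, to a solution $(\tilde\beta,\tilde\Omega)$ of (1), and*
$$\|m\tilde\Omega-M_0\|\le C\eta .$$
*On the same event this also holds for every given $V$ with $\|V/m-V_0\|\le\eta$.*

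For a unit vector $a$, let $\Delta(a)$ be the Kolmogorov distance between $N(0,1)$ and the law of $a^T(\tilde\beta-\beta_\tau)/(a^T\tilde\Omega a)^{1/2}$. The statistic may be defined arbitrarily when the iteration fails.

**Theorem 3.2.** *Assume A1–A3 and take $V=\tilde V$.*

(a) *If $p/m\to0$, then $p^{-1}\sum_k\Delta(a_k)\to0$ for all deterministic orthonormal bases $a_1,\dots,a_p$.*

(b) *If $p^2/m\to0$, then $\sup_{|a|=1}\Delta(a)\to0$.*

**Theorem 3.3.** *Let $n=1$, $\Gamma_i=1$, $\tau=1/2$ and $V=\tilde V$. Let the covariates be independent uniform signs, and let the errors be standard normal and independent of them. If $p/m\le c_0$ and $m=o(p^{4/3})$, then with probability tending to one,*
$$\|m\tilde\Omega-M_0\|\ge c\,(p/m)^{1/4}.$$

Thus Theorem 3.1 is sharp up to its logarithm, and consistency fails when $p/m$ tends to a small positive constant.

## 4. Examples

*Gaussian designs.* Take an intercept, independent Gaussian covariates and $p/N\to\kappa\in(0,1)$. The leverages are rescaled beta variables and converge uniformly to $\kappa$ in probability. With $V$ and $\tau$ as in Theorem 2.2(c), parts (a) and (b) show that the probability of existence tends to one for $\kappa<e(\tau)$ and to zero for $\kappa>e(\tau)$. The thresholds at $\tau=0.5$, $0.25$ and $0.95$ are $0.637$, $0.539$ and $0.224$.

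*Ties.* For the median of a sample symmetric about zero, with $V=N/4$, system (1) gives $b=0$ and $\sum_k\phi(y_k/r)=\sqrt N/2$, where $r^2=\Omega$. If exactly $N_0<N$ observations are zero, this is solvable if and only if $N_0<\sqrt{\pi N/2}$. That is the inequality in (T) for the tied set, so the constant $\sqrt{2\pi}$ is best possible.

*Instability.* In the same model put half the observations at each of $\pm1$. Iteration (2) becomes $r\mapsto r/\{2\sqrt N\phi(1/r)\}$. Its derivative at the fixed point is $1-\log(2N/\pi)$, which is below $-1$ for $N\ge12$. By the implicit function theorem, the instability persists for nearby samples without ties.

*The labor pain data.* In Table 4 of Lu and Fan (2013), each of the six treatment contrasts has the same smoothed standard error as the corresponding placebo coefficient. The sandwich variance of a contrast is the sum of the variances in the two arms. The variance for the treatment arm is therefore zero up to rounding, as it would be if $\Omega$ had become singular. This is only an observation: we have not reanalyzed the data, and Section 2 does not cover their weights.

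## 5. Conclusion

For diagonal weights and a given score covariance, induced smoothing is a convex program whose solvability is governed by leverages and ties. For correlation weights, the standard algorithm gives a consistent covariance estimate throughout $p=o(m)$. In that case we prove uniqueness only near the true parameter, and we treat $\Gamma_i$ as a known function of the covariates. Estimated density weights and growing cluster sizes are not covered.

## Appendix

The following conditions are used only for Section 3.

**A1.** Subjects are independent and identically distributed, and $n\le K$. Given $X_i$, each $\varepsilon_{ij}$ has $\tau$th quantile zero and a $K$-Lipschitz density $f_{ij}\le K$ with $f_{ij}(0)\ge1/K$.

**A2.** $E\exp\{(u^Tx_{ij})^2/K\}\le2$ for $|u|=1$. Also $p/K\le|x_{ij}|^2\le Kp$ and $EX_i^TX_i\succeq I_p/K$.

**A3.** $\Gamma_i=\operatorname{diag}(\gamma_{ij})$ is a fixed function of $X_i$. The matrices $\Gamma_i$, $R^{-1}$, $G^{-1}$ and $V_0^{-1}$ have norm at most $K$.

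### Proof of Theorem 2.1

Write $B=V^{1/2}$, $e_k=y_k-x_k^Tb$ and $r_k=|S^Tx_k|$. For $r>0$,
$$E\rho_\tau(e+rZ_1)=e\{\tau-1+\Phi(e/r)\}+r\phi(e/r).\tag{5}$$
Its partial derivatives in $e$ and $r$ are $\tau-1+\Phi(e/r)$ and $\phi(e/r)$. Hence, for nonsingular $S$ and $\Omega=SS^T$,
$$\nabla_bF=-\tilde U,\qquad\nabla_SF=AS-B.$$
A nonsingular minimizer therefore solves (1). Conversely, at a solution $A$ is positive definite. Then $S=A^{-1}B$ satisfies $SS^T=\Omega$ and makes the gradient vanish. Convexity gives (a).

*Existence.* The function $F_0$ is positively homogeneous and $|F-F_0|\le\sum|y_k|$. So (E) holds if and only if $F$ has bounded sublevel sets, and in that case a minimizer $(b,S)$ exists.

Suppose $S$ is singular. Let $\Pi$ be the orthogonal projection onto $\ker S$, and let $J=\{k:r_k=e_k=0\}$. The rows in $J$ lie in $\ker S^T$, which has dimension $\operatorname{tr}\Pi$. Thus (T) gives
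$$\phi(0)\sum_{k\in J}|B^{-1}x_k|<\operatorname{tr}\Pi,\tag{6}$$
and this also holds when $J$ is empty.

Replace $S$ by $S+uB^{-1}\Pi$ and let $u\downarrow0$. The trace in (3) increases by $u\operatorname{tr}\Pi$. Since $S^Tx_k\perp\ker S$, the value $r_k^2$ increases by $u^2|\Pi B^{-1}x_k|^2$. By (5), the $k$th loss increases by $o(u)$ if $k\notin J$, and by at most $u\phi(0)|B^{-1}x_k|$ if $k\in J$. So $F$ decreases, a contradiction.

*Uniqueness.* Let $(b,S)\neq(b',S')$ be minimizers with $S$ nonsingular. Put $a_k(z)=y_k-x_k^T(b+Sz)$ and define $a_k'$ likewise. Since $F$ is constant on the joining segment, $a_ka_k'\ge0$ almost everywhere, and hence everywhere. The affine function $a_k$ is nonconstant, so $a_k'$ vanishes on its zero set. Therefore $a_k'=(1+\kappa_k)a_k$ for a scalar $\kappa_k$.

In terms of $\beta=b+Sz$, write $b'+S'z=\beta+W\beta+w$, where $(W,w)\ne0$. Then
$$W^Tx_k=\kappa_kx_k,\qquad x_k^Tw=-\kappa_ky_k .$$
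As $X$ has rank $p$, some value $\kappa\neq0$ occurs. The set $J=\{k:\kappa_k=\kappa\}$ is exactly fitted by $b^*=-w/\kappa$. Distinct eigenspaces are linearly independent, so some linear map $\Pi_J$ fixes the rows in $J$ and annihilates the others.

Consider the points
$$\bigl(b+u\Pi_J^T(b-b^*),\ S+u\Pi_J^TS\bigr),\qquad u>-1.$$
Here $a_k$ is multiplied by $1+u$ for $k\in J$ and is unchanged otherwise. So $F$ is affine in $u$. It has a minimum at $u=0$ and is therefore constant along an unbounded ray. This contradicts (E) and proves (b).

In general position the rows in this set $J$ are linearly independent. Each then lies outside the span of all other rows and has leverage one. Under the assumptions of (c), a nonsingular minimizer is consequently the only minimizer. A finite convex function with a unique minimizer has bounded sublevel sets, so (E) holds. ∎

### Proof of Theorem 2.2

(a) By (5), $\min_eE\rho_\tau(e+rZ_1)=r\phi(z_\tau)$, attained at $e=-rz_\tau$. With $Q=X^TX$,
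$$\operatorname{tr}(BS)=\sum_k(S^Tx_k)^TBQ^{-1}x_k\le\{\tau(1-\tau)v_+h^*\}^{1/2}\sum_kr_k .$$
Hence $F_0>0$ when $S\neq0$. It is also positive when $S=0$ and $b\ne0$, which gives (E). Next, $x_k^TV^{-1}x_k\le h^*/\{\tau(1-\tau)v_-\}<2\pi$. Exactly fitted sets have $|J|=\operatorname{rank}X_J$, so (T) follows.

(b) By the polar decomposition there is an orthogonal matrix $O$ such that $S=Q^{-1/2}O$ satisfies $\operatorname{tr}(BS)\ge p\{\tau(1-\tau)v_-\}^{1/2}$. For this $S$ we have $r_k=\sqrt{h_k}$.

Using the intercept, choose $x_k^Tb=z_\tau\sqrt{h^*}$ for all $k$. Since (5) increases in $r$, the sum of losses in $F_0$ is at most $N\sqrt{h^*}\phi(z_\tau)$. For $\tau=1/2$, the choice $b=0$ gives $\phi(0)\sum\sqrt{h_k}\le\phi(0)\sqrt{Np}$. Under either hypothesis $F_0(b,S)<0$, so $F$ is unbounded below.

(c) The function $\phi(z)/\{\Phi(z)\Phi(-z)\}=\phi(z)/\Phi(z)+\phi(z)/\Phi(-z)$ is even. It is convex because the normal hazard function is convex (Sampford, 1953). Its value at $z_{0.98}$ is less than $2.48<\sqrt{2\pi}$. Thus $e(\tau)<2\pi\tau(1-\tau)$ in the stated range, and (a) applies when $p/N<e(\tau)$.

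Part (b) applies when $p/N>e(\tau)$. At equality its construction gives $F_0\le0$, so (E) fails. Theorem 2.1(c) then applies, since $e(\tau)=\operatorname{corr}\{Z_1,I(Z_1<z_\tau)\}^2<1$. ∎

### Proof of Theorem 2.3

After a linear change of parameter, $V=I_p$. Put $S=\bar A^{-1}$ and regard $\theta=(b,S)$ as a $p\times(p+1)$ matrix. Since $S^+-S=\alpha S^+(I-AS)$, iteration (4) reads
$$\theta^+=\theta-\alpha S^+\nabla F(\theta).$$
The inequality $F_0(0,I)>0$ gives $L>1$, so $\alpha<1/8$. Also $\operatorname{tr}(AS)=\sum\phi(t_k)x_k^TSx_k/r_k\le L$. Therefore
$$S/2\preceq S^+\preceq2S.\tag{7}$$

*Descent.* Consider $(e,g)\mapsto E\rho_\tau(e+g^TZ)$, and put $r=|g|$ and $t=e/r$. Its second derivative in a direction $v=(\dot e,\dot g)$ is
$$\frac{\phi(t)}r\{(\dot e-t\dot r)^2+|\dot g|^2-\dot r^2\}\le\frac{(1+t^2)\phi(t)}r|v|^2\le\frac{|v|^2}{2r}.$$
If $|v|\le r/2$, its first-order Taylor remainder is therefore at most $|v|^2/(2r)$. The remainder is always at most $|v|$, because the slopes of $\rho_\tau$ differ by one. So it is at most $2|v|^2/r$ for every $v$.

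Let $q=\operatorname{tr}(\nabla F^TS^+\nabla F)$. The increment for observation $k$ satisfies $|v_k|^2\le\alpha^2q\,x_k^TS^+x_k\le2\alpha^2q|x_k|r_k$. Summing,
$$F(\theta^+)\le F(\theta)-\alpha q+4L\alpha^2q\le F(\theta)-\alpha q/2 .$$
By (E), the iterates $\theta_l$ are bounded and $q_l\to0$. By (7), $S_l^{1/2}\nabla F(\theta_l)\to0$.

*The iterates stay nonsingular.* Suppose a subsequence tends to $(b,S)$ with $S$ singular, and define $\Pi$ and $J$ as in (6). The gradient of $F$ is bounded, so $(I-\Pi)(A_lS_l-I)\to0$ along the subsequence. Moreover,
$$\operatorname{tr}(\Pi A_lS_l)=\sum_k\phi(t_{k,l})\frac{(S_lx_k)^T\Pi x_k}{|S_lx_k|}.$$
Terms with $Sx_k\ne0$ tend to zero because $\Pi S=0$. Terms with $Sx_k=0$ and $e_k\neq0$ tend to zero because $|t_{k,l}|\to\infty$. Each remaining term is at most $\phi(0)|x_k|$. By (6), $\limsup\operatorname{tr}(A_lS_l)<p$.

By compactness there is thus an $\epsilon>0$ such that, for all large $l$, $\det S_l<\epsilon$ implies $\operatorname{tr}(A_lS_l)<p$. In that case the arithmetic–geometric mean inequality gives
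$$\det S_l/\det S_{l+1}=\det\{(1-\alpha)I+\alpha S_l^{1/2}A_lS_l^{1/2}\}\le1 .$$
By (7) this ratio never exceeds $2^p$. Hence $\inf_l\det S_l>0$. Every limit point is nonsingular with zero gradient, so it is the unique minimizer of $F$. ∎

### Lemmas for Section 3

We drop the subject index. Write $P_m$ for the average over subjects, $P$ for expectation, and $\psi_j=\psi_\tau(\varepsilon_j)$. Put
$$s=\sqrt{p/m},\qquad\ell=\log(m/p),\qquad\nu=s^2\ell,$$
so that $\eta=\sqrt{s\ell}$. We take $c_0$ sufficiently small without further comment.

A *form* is a variable $\omega$ or $\omega u^Tx_k$, where $|u|\le1$ and $\omega\in\{1,\gamma_j,\sqrt p/|x_j|:j\le n\}$. A *half-space* is an event defined by a strict or weak affine inequality in the variables $\varepsilon_j,|x_j|,\omega,\omega x_k$. These have at most $Cp$ coordinates in total. For an event $D$, let $\pi_D=\{E\,P(D\mid X)^2\}^{1/2}$.

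**Lemma A.1.** *Let $\mathcal E$ be the event that*
$$|(P_m-P)(ww'1_D)|\le C(\sqrt{\nu\pi_D}+\nu\ell)$$
*for all forms $w,w'$ and all intersections $D$ of at most two half-spaces. For suitable $C$, $P(\mathcal E)\ge1-m^{-2}$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of VC dimension $v\le m$, with probability at least $1-\epsilon$, all its sets satisfy
$$|P_mD-PD|\le C(\sqrt{\nu'PD}+\nu'),\qquad \nu'=\{v\log(em/v)+\log(8/\epsilon)\}/m .$$
Apply it to intersections of four half-spaces with $\epsilon=m^{-2}/2$. Then $v\le Cp$, and $\nu'\le C\nu$ because $\log m\le p\ell$.

By splitting into positive and negative parts, it suffices to treat $w_+w'_+$. Choose $L_0=C\sqrt\ell$ so that $P(|w|>L_0)\le s^4$ for every form. We have
$$(w_+\wedge L_0)(w'_+\wedge L_0)1_D=\int_0^{L_0}\!\!\int_0^{L_0}I(w>u,\,w'>u',\,D)\,du\,du'.$$
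By Cauchy–Schwarz and A2, the event in the integrand has probability at most $C\pi_De^{-c(u^2+u'^2)}$. Integrating the VC bound proves the claim for the truncated product.

The truncation error is at most $w^2I(|w|>L_0)+w'^2I(|w'|>L_0)$, which has expectation at most $Cs^2$. By the VC bound, at most $k=\lceil Cm\nu\rceil$ subjects have $|w|>L_0$, uniformly in $w$. For fixed $k$ subjects and a fixed unit vector $u$, A2 gives $P\{\sum_i(u^Tx_{ij})^2>Kt\}\le2^ke^{-t}$. Take a union bound over the sets of $k$ subjects, over $j$, and over a $1/2$-net of size $5^p$. With probability at least $1-m^{-2}/2$, every sum of $w^2$ over $k$ subjects is at most
$$C\{k\log(em/k)+p+\log m\}\le Cm\nu\ell .$$
This bounds the empirical truncation error. ∎

Define
$$\sigma=s+\max_{j,k,\omega}|P_m\omega x_k\psi_j|+\max_{j,k}|(P_m-P)\psi_j\psi_k| .$$
Then $E\sigma^2\le Cs^2$, and $\sigma\le C\sqrt\nu$ on $\mathcal E$.

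The event $W_j(\delta)=\{\psi_\tau(\varepsilon_j-x_j^T\delta)\ne\psi_j\}$ is a union of two sets $D$ as in Lemma A.1, each with $\pi_D\le C|\delta|$. So on $\mathcal E$, for every form,
$$P_mw^21_{W_j(\delta)}\le C(|\delta|+s).\tag{8}$$

**Lemma A.2.** *On $\mathcal E$, $|\hat\beta_{WI}-\beta_\tau|+\|\hat R-R\|\le C\sigma$.*

*Proof.* Let $|u|=1$ and $t\ge s$. At $\beta_\tau+tu$, the average check loss has a subgradient whose inner product with $u$ is
$$-\sum_jP_m(u^Tx_j)\psi_j+\sum_jP_m(u^Tx_j)\{I(\varepsilon_j<tu^Tx_j)-I(\varepsilon_j<0)\}.$$
By A1 and A2, the second sum has expectation at least $ct-Ct^2$. Its deviation is at most $C(\sqrt{\nu t}+\nu\ell)\le C\eta t$. The display is therefore positive for all $u$ when $t$ is a large constant multiple of $\sigma$. Convexity bounds $\hat\beta_{WI}$. By (8), each $P_m\hat\psi_j\hat\psi_k$ is within $C\sigma$ of $P\psi_j\psi_k$, which bounds $\hat R-R$. ∎

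From now on $\theta=(\delta,M)=(b-\beta_\tau,m\Omega)$. Choose a constant $\mu>0$ such that $I_p$ and $M_0$ have all eigenvalues in $[4\mu,1/(2\mu)]$. Set
$$\mathcal D=\{|\delta|\le\eta,\ 2\mu I\preceq M\preceq\mu^{-1}I\},\qquad d(\theta,\theta')=|\delta-\delta'|+m^{-1/2}\|M-M'\|_F.$$
On $\mathcal D$ we have $cs\le r_j\le Cs$. Let $U_m,A_m,V_m$ be $\tilde U,A,\tilde V$ divided by $m$. Put $\Psi=A_m^{-1}V_mA_m^{-T}$ and $\xi=P_mX^T\Gamma R^{-1}\psi$.

**Lemma A.3.** *On $\mathcal E$, for all $\theta,\theta'\in\mathcal D$,*
$$\|A_m(\theta)-G\|\le C\eta,\qquad\|V_m(\theta)-V_0\|\le C(|\delta|+\sqrt\nu),\tag{9}$$
$$|U_m(\theta)-\xi+G\delta|\le C\eta(|\delta|+s),\tag{10}$$
$$|U_m(\theta)-U_m(\theta')+G(\delta-\delta')|+m^{-1/2}\|\Psi(\theta)-\Psi(\theta')\|_F\le C\eta\,d(\theta,\theta').\tag{11}$$

*Proof.* The matrix $M$ has order $p^2$ free entries, too many for a direct uniform bound. We reduce to the single matrix $\mu I$. With $T=\{(M-\mu I)/m\}^{1/2}$, Gaussian convolution gives
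$$\tilde\psi_j(\delta,M)=E_Z\tilde\psi_j(\delta+TZ,\mu I),\qquad\lambda_j(\delta,M)=E_Z\lambda_j(\delta+TZ,\mu I).\tag{12}$$

*Step 1: the derivative.* Let $w$ be a form and let $w'$ be a form with $\omega=1$. We claim that for all $\delta\in\mathbb R^p$ and $\mu I\preceq M\preceq\mu^{-1}I$,
$$|P_mww'\lambda_j(\delta,M)-Pww'f_j(0)|\le C(\eta+|\delta|).\tag{13}$$
For $M=\mu I$,
$$\lambda_j=\frac1{s\sqrt\mu}\,\frac{\sqrt p}{|x_j|}\int_0^\infty I\bigl(|\varepsilon_j-x_j^T\delta|\le v\sqrt{\mu/m}\,|x_j|\bigr)\,v\phi(v)\,dv .$$
The event here has $\pi_D\le Cvs$. Lemma A.1 bounds the deviation by $C(\sqrt{\nu s}+\nu\ell)/s\le C\eta$. Also $E(\lambda_j\mid X)=f_j(0)+O(|x_j^T\delta|+s)$. This proves (13) for $\mu I$. The general case follows from (12) and $E|TZ|\le Cs$. With Lemma A.2 we obtain the first bound in (9).

*Step 2: the estimating function.* Put $Q(\delta)=U_m(\delta,\mu I)+G\delta$. By Step 1, $\|\nabla Q(\delta)\|\le C(\eta+|\delta|)$ everywhere. By (12) and Gaussian integration by parts,
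$$U_m(\theta)+G\delta=E_ZQ(\delta+TZ),\qquad\{G-A_m(\theta)\}T=E_Z\{Q(\delta+TZ)Z^T\}.\tag{14}$$
The first expression is within $C\eta(|\delta|+s)$ of $Q(0)$. Next,
$$\tilde\psi_j(0,\mu I)-\psi_j=E_{Z_1}\{I(\varepsilon_j<0)-I(\varepsilon_j<r_jZ_1)\}.$$
This has conditional mean $O(s^2)$ and involves sets with $\pi_D\le Cs|Z_1|$. Lemmas A.1 and A.2 give $|Q(0)-\xi|\le C(s^2+\sqrt{\nu s}+\nu\ell+\sigma^2)\le C\eta s$. This proves (10).

Write $d=d(\theta,\theta')$. The matrix square root is Lipschitz in Frobenius norm on matrices $\succeq\mu I$, so $\|T-T'\|_F\le Cd$. The bound on $\nabla Q$, Cauchy–Schwarz and Gaussian fourth moments give
$$E_Z|Q(\delta+TZ)-Q(\delta'+T'Z)|^2\le C\eta^2d^2 .$$
Apply Bessel's inequality to the orthonormal system $1,Z_1,\dots,Z_p$. The two expressions in (14) change by at most $C\eta d$, in Euclidean and Frobenius norm respectively. The first bound is the first part of (11). The second, together with $\|A_m-G\|\le C\eta$ and $\|T^{-1}\|\le C\sqrt m$, gives
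$$\|A_m(\theta)-A_m(\theta')\|_F\le C\sqrt m\,\eta d.\tag{15}$$

*Step 3: the score covariance.* By (13), $P_mw^2\lambda_j\le C$ on $\mathcal D$ for every form. Since $\Phi(-|t|)\le2\phi(t)$, we have $|\tilde\psi_j-\psi_j|\le1_{W_j(\delta)}+Cs\lambda_j$. With (8),
$$P_mw^2|\tilde\psi_j(\theta)-\psi_j|\le C(|\delta|+s).\tag{16}$$
Lemma A.1 gives $|(P_m-P)ww'\psi_j\psi_k|\le C\sqrt\nu$. These bounds and Lemma A.2 prove the rest of (9).

Let dots denote derivatives along the segment from $\theta$ to $\theta'$. Then $\dot{\tilde\psi}_j=-\lambda_j(x_j^T\dot\delta+t_j\dot r_j)$ and $|\dot r_j|\le Cm^{-1/2}|\dot Mx_j|$. Hence
$$\dot{\tilde\psi}_j^{\,2}\le Cs^{-1}\lambda_j\{(x_j^T\dot\delta)^2+m^{-1}|\dot Mx_j|^2\}.\tag{17}$$
Treating the rows of $\dot M$ separately gives $P_m\dot{\tilde\psi}_j^{\,2}\le Cd^2/s$. For $g=H^T\tilde\psi$,
$$\|\dot V_m\|_F\le2\|V_m\|^{1/2}(P_m|\dot g|^2)^{1/2}\le C\sqrt{p/s}\;d\le C\sqrt m\,\eta d .$$
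Integrating, and combining with (9) and (15), completes (11). ∎

### Proof of Theorem 3.1

Work on $\mathcal E$. The starting point lies in $\mathcal D$ by Lemma A.2. For $\theta\in\mathcal D$, (9) and (10) give
$$|\delta^+|\le C(\eta^2+\sigma)\le\eta,\qquad\|\Psi(\theta)-M_0\|\le C\eta .$$
So the iteration stays in $\mathcal D$.

Let $d_l=d(\theta_{l+1},\theta_l)$. Since $U_m(\theta_l)=A_m(\theta_l)(\delta_{l+1}-\delta_l)$, (9) and (11) give $|U_m(\theta_{l+1})|\le C\eta d_l$. Also $M_{l+2}-M_{l+1}=\Psi(\theta_{l+1})-\Psi(\theta_l)$. Therefore $d_{l+1}\le C\eta d_l$. The limit $\hat\theta=(\hat\delta,\hat M)$ solves (1), and $\|\hat M-M_0\|\le C\eta$. For a given $V$, the same argument applies with $V_m\equiv V/m$. ∎

We record two consequences. By (10),
$$|\hat\delta|\le C\sigma,\qquad|\hat\delta-G^{-1}\xi|\le C\eta\sigma.\tag{18}$$
By (11), after absorbing the term $C\eta\,d(\theta,\hat\theta)$, every $\theta\in\mathcal D$ satisfies
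$$d(\theta,\hat\theta)\le C\{|U_m(\theta)|+m^{-1/2}\|M-\Psi(\theta)\|_F\}.\tag{19}$$
In particular, the solution is unique in $\mathcal D$.

### Proof of Theorem 3.2

The summands of $a^TG^{-1}\xi$ are centered, with variance $a^TM_0a\ge c$ and bounded third moment. The Berry–Esseen theorem and Theorem 3.1 give, for every $\epsilon>0$,
$$\Delta(a)\le C(m^{-1/2}+\eta+\epsilon)+P\{\sqrt m\,|a^T(\hat\delta-G^{-1}\xi)|>\epsilon,\ \mathcal E\}.$$
By (18) and Markov's inequality, the average of the last probability over an orthonormal basis is at most $C\eta^2/\epsilon^2$. This proves (a). For (b) it suffices to show, uniformly in $a$, that
$$\sqrt m\,a^T(\hat\delta-G^{-1}\xi)=O_p(\sqrt s+\sqrt m\,s^2).\tag{20}$$

*Reduction to $\hat R=R$.* Replace $\hat R$ by $R$ and evaluate at $\hat\theta$. By Lemma A.2, (16) and (18), $U_m$ changes by at most $C\sigma^2$. The matrix $\Psi$ changes by at most $C\sigma$ in operator norm. By (19), the solution moves by at most $C\sigma^2=O_p(s^2)$. We may thus assume $\hat R=R$. Set $\hat\theta=(0,I)$ off $\mathcal E$, so that $E|\hat\delta|^2\le Cs^2$.

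*Stability.* Let $\hat\theta^i$ be computed after replacing subject $i$ by an independent copy, and $\hat\theta^{ik}$ after replacing both $i$ and $k$. On $\mathcal D$, one replacement changes $U_m$ by at most $C\sqrt p/m$. It changes $A_m$ and $V_m$ by at most $Cp/(ms)=Cs$ in Frobenius norm. By (19), with probability at least $1-2m^{-2}$,
$$d(\hat\theta,\hat\theta^i)\le Cs/\sqrt m.\tag{21}$$
Since $\mathcal D$ has bounded diameter, $E\,d(\hat\theta,\hat\theta^i)^2\le Cs^2/m$.

Put $g_i(\theta)=a^TG^{-1}H_i^T\{\tilde\psi_i(\theta)-\psi_\tau(\varepsilon_i)\}$ and $\bar g(\theta)=Eg_i(\theta)$. For fixed $\theta,\theta'\in\mathcal D$,
$$\bar g(\theta)=-a^T\delta+O(|\delta|^2+s^2),\qquad Eg_i(\theta)^2\le C(|\delta|+s),\tag{22}$$
$$E\{g_i(\theta)-g_i(\theta')\}^2\le C\,d(\theta,\theta')^2/s,\tag{23}$$
$$E\sup\{|g_i(\theta')-g_i(\theta)|:\theta'\in\mathcal D,\ d(\theta,\theta')\le Cs/\sqrt m\}\le Cs^2.\tag{24}$$
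The bounds (22) follow by conditioning on $X_i$, because the densities are bounded and Lipschitz. Bound (23) follows from (17), A2 and $E(\lambda_j\mid X)\le K$. In (24), each residual and each $r_j$ moves by at most $Cs^2$. So $\tilde\psi_j$ moves by at most $Cs\exp\{-c(\varepsilon_j-x_j^T\delta)^2/s^2\}$, whose conditional expectation is at most $Cs^2$.

*The remainder.* Let $\zeta_i=g_i(\hat\theta^i)-\bar g(\hat\theta^i)$. On $\mathcal E$ we have $a^TG^{-1}\xi+m^{-1}\sum_ig_i(\hat\theta)=0$. The estimator $\hat\theta^i$ is independent of subject $i$, and $|g_i|\le C\sqrt p$. Thus (21) and (24) give $E|g_i(\hat\theta)-g_i(\hat\theta^i)|\le Cs^2$. Similarly, (21) and (22) give $E|\bar g(\hat\theta^i)+a^T\hat\delta|\le Cs^2$. Hence
$$a^T(\hat\delta-G^{-1}\xi)=m^{-1}\sum_i\zeta_i+O_p(s^2).$$

By (22), $E\zeta_i^2\le Cs$. For $i\ne k$, put $\zeta_i^k=g_i(\hat\theta^{ik})-\bar g(\hat\theta^{ik})$. Both $\zeta_i$ and $\zeta_i^k$ have mean zero given everything except subject $i$, while $\zeta_k^i$ does not involve that subject. The same holds with $i$ and $k$ interchanged. Therefore, by Cauchy–Schwarz and (23),
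$$|E\zeta_i\zeta_k|=|E(\zeta_i-\zeta_i^k)(\zeta_k-\zeta_k^i)|\le Cs^{-1}E\,d(\hat\theta^i,\hat\theta^{ik})^2\le Cs/m .$$
So $E(m^{-1/2}\sum_i\zeta_i)^2\le Cs$, which proves (20). ∎

### Proof of Theorem 3.3

Here A1–A3 hold with $G=\phi(0)I$ and $V_0=I/4$. Work on $\mathcal E$ and evaluate everything at $\hat\theta$. By (9) and (18), $\hat M=A_m^{-2}/4+O(\sqrt\nu)$ in operator norm, and $A_m$ is symmetric and close to $G$. Since $\sqrt\nu=\eta\sqrt s$, it suffices to prove $\|A_m-G\|\ge c\sqrt s$.

Let $q=p(p-1)/2$, and let $w_i\in\{\pm1\}^q$ list the products of pairs of distinct coordinates of $x_i$. Then $Ew_iw_i^T=I_q$ and $w_i^Tw_k=\{(x_i^Tx_k)^2-p\}/2$. Write the Gram matrix of $w_1,\dots,w_m$ as $qI_m+W$, where $W$ has zero diagonal.

In $E\operatorname{tr}W^4$, terms with four distinct indices equal $q$, and nonzero terms with three equal $q^2$. Terms with two are at most $Cp^4$, by Khintchine's inequality. Thus
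$$E\operatorname{tr}W^4\le C(m^4p^2+m^3p^4)=o(q^4),$$
and $\|W\|\le q/2$ with probability tending to one. On that event, the off-diagonal entries of $A_m$ give
$$\|A_m-G\|_F^2\ge2\Bigl|m^{-1}\sum_i\lambda_iw_i\Bigr|^2\ge\frac qm\,P_m\lambda^2 .$$
Finally, $\lambda_i(\delta,M)^2=\lambda_i(\delta,M/2)/(2\sqrt\pi\,r_i)$, where $r_i$ is the bandwidth at $M$. By (13) with $w=w'=1$, it follows that $P_m\lambda^2\ge c/s$. Therefore $\|A_m-G\|^2\ge cq/(pms)\ge cs$. ∎
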